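# Optimal Guarantees for Multilevel Subset Selection for Relevance and Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel subset selection clusters a catalog and assembles $k$ relevant and diverse items from candidates chosen within the clusters. Nguyen and Kan (2025) bound the value reached by their method MUSS from below by $\mathrm{OPT}/\alpha$ minus a term proportional to the cluster radius. Here $\alpha\ge14$ when both levels use the same trade-off parameter.

We determine the best guarantee that this kind of selection can have, for every $k$ and every radius. For Euclidean embeddings of any dimension, we give a multilevel method whose ratio is at least $(1-\varepsilon)\sqrt{(k-1)/(2k-1)}$, about $0.707$ for large $k$. This holds for every clustering and has no additive term. The ratio rises to $1-\varepsilon$ as the radius shrinks. For general metrics, we obtain ratio $1/3-\varepsilon$ in polynomial time, rising to $1/2-\varepsilon$. To our knowledge, the best earlier ratios for arbitrary partitions were $1/6$ and $1/12$, respectively. We prove matching impossibility results. They are unconditional, except for the known computational barrier at $1/2$.

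## 1 Introduction

**Relevant and diverse subset selection** asks for $k$ items that maximize a weighted sum of quality scores and pairwise distances. It models candidate retrieval in recommender systems and passage selection in retrieval-augmented generation.

**The difficulty** at large scale is that each cluster must discard most of its items without seeing the other clusters. An item can look ordinary inside its own cluster and still be unusually far from everything outside it.

**Existing approaches** leave the cost of this restriction open. DGDS (Ghadiri and Schmidt, 2019) selects greedily within random parts and then from the union of the selections. MUSS (Nguyen and Kan, 2025) uses clusters as parts and keeps $m\le k$ of them. Its main theorem states that

$$F(S)\ge\frac{F^*-\bigl(4+\frac5{1-\lambda_c}\bigr)R}{\alpha},\qquad \alpha=4+10\,\frac{k(k-1)}{m(m-1)}\cdot\frac{1-\lambda}{1-\lambda_c}.\tag{1}$$

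Here $F^*$ is the optimum, $\lambda$ and $\lambda_c$ are the item-level and cluster-level trade-offs, and $R=(1-\lambda)k(k-1)r$ for cluster radius $r$. The bound is empty once $R\ge F^*/9$. Composable core-sets (Aghamolaei et al., 2015) avoid the additive term, but their analysis loses a factor of 6 before the final selection starts.

**In this paper** we ask how much must be lost, and answer the question up to a factor $1-\varepsilon$ (Table 1). Our contributions are the following.

- For Euclidean data, we give a multilevel method that replaces (1) by the optimal function of $F^*$, $R$ and $k$ (Theorem 9). After preprocessing, it reads $O_\varepsilon(\log n)$ short records per cluster and fetches exactly $k$ items.
- For general metrics, we improve the core-set factor from $6+\varepsilon$ to $3+\varepsilon$ (Theorem 2). We then show that the factor 2 lost by efficient final selection need not multiply this factor (Theorem 3).
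- We prove that no method that picks its candidates cluster by cluster does better (Theorem 10 and the remark after it).

**Table 1.** Lower bounds on the objective for an arbitrary clustering, omitting factors $1-\varepsilon$.

| Source | Euclidean, any dimension | General metric |
|---|---|---|
| MUSS, $m=k$, $\lambda_c=\lambda$ | at best $(F^*-9R)/14$ | at best $(F^*-9R)/14$ |
| Earlier core-sets (Appendix A) | $F^*/6$ | $F^*/12$ |
| This paper, without $R$ | $\sqrt{\frac{k-1}{2k-1}}\,F^*$ | $F^*/3$ |
| This paper, using $R$ | $F^*-\sqrt{\frac{2k}{k-1}}\,R$ | $\min\{F^*/2,\ F^*-4R\}$ |

## 2 Multilevel Subset Selection

### 2.1 Problem Formulation

Let $U$ be a set of $n$ items with qualities $q\ge0$ and a metric $d$. Distinct items may be at distance zero. Fix $2\le k\le n$ and $0\le\lambda<1$. The objective is

$$F(S)=\lambda Q(S)+(1-\lambda)D(S),\qquad Q(S)=\sum_{u\in S}q(u),\qquad D(S)=\sum_{u,v\in S}d(u,v).$$

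Sums over pairs count ordered pairs. Let $O$ maximize $F$ among $k$-sets, and put $F^*=F(O)$.

We are given any partition of $U$ into clusters $U_1,\dots,U_l$, with every item of $U_i$ within distance $r$ of a center $z_i$. In the *Euclidean case*, items are vectors, $d(u,v)=\|u-v\|$, and $z_i$ is the centroid of $U_i$. In the *general case*, $z_i$ is any point of the ambient metric space.

Put $R=(1-\lambda)k(k-1)r$ and $\theta=\sqrt{k/(k-1)}$. Our guarantees use the functions

$$\Phi(x)=\min_{0\le v\le\sqrt2R}\sqrt{(x-\theta v)^2+v^2},$$

$$\Psi_0(x)=\max\{x-4R,\ x/3\},\qquad \Psi(x)=\min\{x/2,\ \Psi_0(x)\}.$$

The minimum in $\Phi$ is attained at $v=\min\{\sqrt2R,\ \theta x/(1+\theta^2)\}$, and

$$x\ \ge\ \Phi(x)\ \ge\ \max\Bigl\{x-\sqrt2\,\theta R,\ \sqrt{\tfrac{k-1}{2k-1}}\,x\Bigr\}\ \ge\ x/\sqrt3.\tag{2}$$

Following Gollapudi and Sharma (2009), we absorb quality into the metric. Let $\hat q=\lambda q/(2(k-1))$ and $\hat d=(1-\lambda)d$. Define $w(u,u)=0$ and

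$$w(u,v)=\hat d(u,v)+\hat q(u)+\hat q(v)\quad(u\ne v),\qquad w(X,Y)=\sum_{u\in X,\,v\in Y}w(u,v).$$

Then $w$ satisfies the triangle inequality, and $F(S)=w(S,S)$ whenever $|S|=k$.

### 2.2 Multilevel Selection

We first describe the Euclidean method. The distance between two centroids can be much smaller than the typical distance between the items they represent. We therefore split clusters into groups for which one extra number, the spread, corrects this error.

Fix $0<\eta\le1/2$. A set $G$ is **round at scale $s$**, with center $c$ and spread $b\in[0,s]$, if

$$b^2-\eta^2s^2\le\|u-c\|^2\le b^2\quad\text{for all }u\in G,\tag{3}$$

$$\frac1{|G|}\sum_{u\in G}\langle u-c,e\rangle^2\le4\eta^2s^2\quad\text{for all unit vectors }e.\tag{4}$$

**Step 1: refine the clusters.** Each cluster independently sets $P=U_i$ and repeats the following until $P$ is empty.

1. Let $j=\lceil|P|/3\rceil$. Let $s$ be the $j$-th largest value of $\|u-z_i\|$ on $P$, and let $\bar q$ be the $j$-th largest value of $q$ on $P$.
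2. Take the items of $P$ with $\|u-z_i\|\le s$ and $q(u)\le\bar q$. Divide $[0,\bar q]$ into $\lceil1/\eta\rceil$ equal intervals, and keep the items whose qualities lie in the most populated one.
3. Among these, find a large set $G$ that is round at scale $s$, using Lemma 4. Remove $G$ from $P$.

The *record* of the group $G$ consists of its size, mean quality $q_G$, center $c_G$ and spread $b_G$. We write $s_G,\bar q_G$ for its two scales, and $G(u)$ for the group containing $u$.

**Step 2: select groups and quotas.** Define a surrogate instance on $U$. An item of $G$ has quality $q_G$, and distinct items $u\in G$, $v\in G'$ are at distance

$$\tilde d(u,v)=\sqrt{\|c_G-c_{G'}\|^2+b_G^2+b_{G'}^2},\tag{5}$$

also when $G=G'$. This instance is Euclidean: map $u$ to $(c_{G(u)},\,b_{G(u)}e_u)$, where the vectors $e_u$ are orthonormal.

The surrogate objective $\tilde F(X)$ depends only on the records and the *quotas* $|X\cap G|$. We maximize it approximately by the following **exchange procedure**. Start from any $k$-set $X$ and repeat $\lceil k\ln(1/\eta)\rceil$ times: find $x\in X$ minimizing $w(x,X)$ and $y\notin X$ maximizing $w(y,X)$, and exchange them if this increases the objective. Here $w$ is the metric of the instance being solved. If $n=k$, there is nothing to do.

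**Step 3: select items.** Draw $|X\cap G|$ items from each group $G$, uniformly without replacement and independently across groups. Groups with quota zero are never opened.

> **Algorithm 1: Quota selection**
>
> **Input:** a clustered Euclidean instance, $k$, $\lambda$, and $\varepsilon\in(0,1/2]$.
>
> 1. Set $\eta=\varepsilon/1400$ and refine every cluster.
> 2. If $k\ge8/\varepsilon$, run the exchange procedure on the surrogate. Otherwise maximize $\tilde F$ over all quota vectors.
> 3. Draw items according to the quotas and return them.

**Computational complexity.** We count arithmetic operations on reals and allow eigenvector computations. Step 1 takes polynomial time, runs in parallel, and does not depend on $k$ or $\lambda$. It produces $L\le C_\varepsilon\,l\log n$ groups, where $C_\varepsilon=\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$ does not depend on the dimension.

By keeping one running sum per group, the exchange procedure needs $O(kL\log(1/\varepsilon))$ evaluations of (5). For $k<8/\varepsilon$ there are at most $L^k$ quota vectors to try. In both cases the cost after preprocessing depends on $n$ only through $l\log n$.

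### 2.3 Theoretical Properties

We treat general metrics first, and then analyze Algorithm 1. All proofs are in Appendix B.

For general metrics we use a local search routine $\mathrm{LS}(T,a,B)$, where $T\cap B=\emptyset$, $a\le|T|$ and $a+|B|\le k$. Let $\omega$ be the largest value of $w$ on $T\cup B$. Start with any $a$-set $A\subseteq T$. While swapping one item of $A$ with one of $T\setminus A$ raises $\frac12w(A,A)+2w(A,B)$ by more than $\eta\omega$, make that swap. Then return $A$. The potential lies in $[0,k^2\omega]$, so there are at most $k^2/\eta$ swaps.

Define the loss from replacing $u$ by $u'$ as

$$\Delta(u,u')=\max\{0,\ \hat q(u)-\hat q(u')+\hat d(u,u')\}.$$

Then $\Delta(u,u)=0$. For $u\ne v$ and $u'\ne v'$, the triangle inequality gives

$$w(u,v)\le w(u',v')+\Delta(u,u')+\Delta(v,v').\tag{6}$$

**Lemma 1.** (a) If $S=\mathrm{LS}(T,k,\emptyset)$ and $o\in T\setminus S$, then

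$$\sum_{y\in S}\Delta(o,y)\le\frac{(1-\lambda)D(S)+\eta F^*}{k-1}.$$

(b) If $A=\mathrm{LS}(T,a,B)$, then every $a$-set $A^*\subseteq T$ satisfies

$$w(A,A)+2w(A,B)\ge\tfrac12w(A^*,A^*)+2w(A^*,B)-\eta F^*.$$

Part (a) gives a core-set with $k$ items per cluster.

**Theorem 2.** Let $S_i=\mathrm{LS}(U_i,k,\emptyset)$ if $|U_i|>k$, and $S_i=U_i$ otherwise. Then $\bigcup_iS_i$ contains a $k$-set of value at least $\Psi_0(F^*)-2\eta F^*$.

Running a $1/2$-approximation on this union gives ratio about $1/6$. We can do better because the two losses concern different items. Discarded optimal items can be replaced by items from a constant number of clusters, and those clusters can be found by enumeration. The factor 2 is then paid only on pairs of retained optimal items.

> **Algorithm 2: Selection in general metrics**
>
> **Input:** a clustered instance, $k$, $\lambda$, and $\varepsilon\in(0,1/2]$. Set $\eta=\varepsilon/18$ and $\nu=\lceil1/\eta\rceil$.
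>
> 1. Call a cluster *large* if it has more than $\nu k$ items. From each large cluster extract disjoint *layers* $S_i^1,\dots,S_i^\nu$, each by running $\mathrm{LS}(\cdot,k,\emptyset)$ on the remaining items. Number the items of each layer $0,\dots,k-1$. Let $P$ be the union of all layers and all other clusters.
> 2. Enumerate $j\in\{1,\dots,\nu\}$, $\tau\in\{0,\dots,k-1\}$, $h\in\{0,\dots,k\}$, and all lists $i_0,\dots,i_{\mu-1}$ of $\mu=\min\{\nu,h\}$ large clusters, with repetition allowed. For each choice form an $h$-set $B$ by filling slots $p=0,\dots,h-1$. Slot $p$ receives item number $(p+\tau)\bmod k$ of $S^j_{i_{p\bmod\mu}}$.
> 3. For each $B$ and each $0\le a\le k-h$, compute $A=\mathrm{LS}(P\setminus B,a,B)$ and extend $A\cup B$ arbitrarily to a $k$-subset of $P$. Return the best set found.

**Theorem 3.** In any metric space and for any clustering, Algorithm 2 returns a $k$-set $S$ with

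$$F(S)\ge(1-\varepsilon)\Psi(F^*)\ge(1-\varepsilon)F^*/3.$$

It is deterministic, keeps $O(k/\varepsilon)$ items per cluster, and runs in time $l^{O(1/\varepsilon)}\mathrm{poly}(n,1/\varepsilon)$.

We turn to the Euclidean case. The next two lemmas show that Step 1 produces few groups, and that their scales are controlled by $F^*$ however large $r$ is.

**Lemma 4.** Let $P$ be a nonempty set of items in a ball of radius $s$ with a given center. In polynomial time one can find $G\subseteq P$ that is round at scale $s$ and has $|G|\ge\frac12(\eta^2/2)^{1/\eta^2}|P|$.

**Lemma 5.** Every $k$-set $X$ satisfies

$$\lambda\sum_{u\in X}\bar q_{G(u)}\le3F^*,\qquad(1-\lambda)k\sum_{u\in X}s_{G(u)}\le27F^*.$$

The following two lemmas relate the group level to the item level, one in each direction.

**Lemma 6.** $\tilde F(O)\ge\Phi(F^*)-3\eta F^*$.

**Lemma 7.** If Step 3 draws $S$ from the quotas of a $k$-set $X$, then $\mathbb E\,F(S)\ge\tilde F(X)-378\eta F^*$.

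The last lemma adapts the analysis of Cevallos et al. (2017) to our exchange rule.

**Lemma 8.** On any Euclidean instance, the exchange procedure returns a set whose value is at least $(1-\eta)\frac{k-1}{k+3}$ times the optimum of that instance.

We can now state the main result.

**Theorem 9.** For every Euclidean instance, every clustering and every $k\ge2$, Algorithm 1 creates at most $C_\varepsilon\log n$ groups per cluster and returns a $k$-set $S$ with

$$\mathbb E\,F(S)\ \ge\ (1-\varepsilon)\,\Phi(F^*)\ \ge\ (1-\varepsilon)\max\Bigl\{\sqrt{\tfrac{k-1}{2k-1}}\,F^*,\ \ F^*-\sqrt{\tfrac{2k}{k-1}}\,R\Bigr\}.$$

To state optimality, call a method **local** if it has the following form.

- A cluster of $N$ items nominates at most $K(N)$ of them, where $K(N)=o(N)$ when the other parameters are fixed.
- To do so it may use $k,\lambda,l,r$, shared random bits, and its own items and center. It sees their qualities and embeddings, or their mutual distances in the general case.
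- The output is a $k$-set of nominees. It may be chosen with unlimited computation and access to the whole input.

On a given partition, DGDS and Algorithm 2 are local. So is MUSS: each cluster nominates its greedy selection and its $k$ items of highest quality. Algorithm 1 is local because each group can shuffle its items in advance and nominate the first $k$.

**Theorem 10.** Fix a local method, $k\ge2$, $\lambda<1$, and $r,x,\delta>0$.

(a) Some Euclidean instance with radius at most $r$ and $F^*=x$ has $\mathbb E\,F(S)\le\Phi(x)+\delta$. Its clustering is a fixed point of the K-means iteration.

(b) Some metric instance with radius at most $r$ and $F^*=x$ has $\mathbb E\,F(S)\le\Psi_0(x)+\delta$.

Thus Theorems 2 and 9 are optimal at every radius. Theorem 3 has the further term $F^*/2$. If planted clique is hard, no polynomial-time algorithm achieves a constant ratio above $1/2$ in general metrics, even for $q\equiv0$ (Borodin et al., 2017). This applies to singleton clusters, which have radius zero. Under that assumption, Theorem 3 is optimal among polynomial-time local methods.

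### 2.4 Discussion

**Theoretical considerations.** The right side of (1) is at most $F^*/4$ for every choice of parameters. Hence Theorems 3 and 9 both improve on it whenever $\varepsilon<1/4$.

For example, take $k=500$, the value used for retrieval by Nguyen and Kan, and $R=F^*/9$. Then (1) gives nothing, while $\Psi(F^*)=F^*/2$ and $\Phi(F^*)>0.85F^*$. For this $k$, we have $\Phi(F^*)>0.706F^*$ at every radius.

**Where the constant comes from.** An optimal set can combine the separation $C$ between group centers with the spread $V$ inside groups, and obtain about $C+V$. Random items from round groups combine them orthogonally and obtain $\sqrt{C^2+V^2}$. The worst ratio of these quantities is $1/\sqrt2$.

**Why quotas replace a fixed number of clusters.** Take $k$ clusters. Cluster $i$ has $k$ items of negligible positive quality at the origin, and one item of quality zero at the basis vector $e_i$. A selection from $m$ clusters and the top-quality items has $D\le2m(k-1)$, whereas $D=\sqrt2k(k-1)$ is attainable. A constant ratio without an additive term is therefore impossible with $m=o(k)$ opened clusters.

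**Limitations.** Our theorems concern new selection rules, and do not bound MUSS as published. Step 1 must be repeated when the qualities change. The constant $C_\varepsilon$ is far too large to give a useful bound on $L$ at realistic catalog sizes, and we report no experiments.

A version with modest constants follows from Theorem 2 and Lemma 8. Keep $k$ items per cluster and run the exchange procedure on their union. On Euclidean data this has ratio $\frac{k-1}{3(k+3)}-O(\eta)$ for every partition, compared with the $1/16$ that Nguyen and Kan state for DGDS.

## 3 Conclusion

We have determined the worst-case cost of choosing candidates cluster by cluster, as a function of the cluster radius. Without any assumption on the clustering, the optimal ratio is $\sqrt{(k-1)/(2k-1)}$ for Euclidean embeddings and $1/3$ for general metrics. Both can be approached in polynomial time. It remains open whether the Euclidean bound can be reached with a number of nominees polynomial in $k$, $\log n$ and $1/\varepsilon$.

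## A Related Work

### A.1 Relevant and Diverse Selection

**Centralized methods** reach ratio $1/2$ in general metrics (Hassin et al., 1997; Abbassi et al., 2013; Borodin et al., 2017). Lemma 1(b) is the local search argument of the last two papers with a reweighted potential. For distances of negative type, which include $w$ in the Euclidean case, Cevallos et al. (2017) give an approximation scheme. The idea of Lemma 8 is theirs.

### A.2 Distributed Selection

**Arbitrary partitions.** Indyk et al. (2014) introduced composable core-sets. For sum diversity they used local search and an injective replacement of optimal items, as we do in Theorem 2. Aghamolaei et al. (2015) improved the factor to $6+\varepsilon$. Applying their result to $w$ and then running a centralized method gives the second row of Table 1. They also proved a general lower bound for composable core-sets. We do not claim the barrier at factor 3 as new, and prove Theorem 10(b) to obtain its dependence on $r$.

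Ceccarello et al. (2017) obtain factor $1+\varepsilon$ with core-sets whose size is exponential in the doubling dimension. Our bounds do not depend on dimension, and our hard instances have high dimension. Mahabadi and Trajanovski (2023) and Ahmadvand et al. (2026) study core-sets under fairness constraints.

**Random partitions.** Abbasi Zadeh et al. (2017) obtain ratio $1/4$ for sum diversity, and Epasto et al. (2019) approach $1/2$ asymptotically. Ghadiri and Schmidt (2019) obtain $1/31$ for the wider class of submodular qualities, which we do not treat. These results assume a random partition, and so do not cover a given clustering.

**Borrowed techniques.** Lemma 4 follows the idea of Andoni and Razenshteyn (2015), from nearest neighbor search, of passing to thin shells and recentering dense caps. Algorithm 2 enumerates the outcomes of a small sample, as in Lipton et al. (2003). Hiding a point among nearly orthogonal vectors is familiar from streaming lower bounds for the diameter (Agarwal and Sharathkumar, 2015).

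## B Proofs of Lemmas and Theorems

We assume $F^*>0$, since otherwise every $k$-set is optimal. We use two consequences of the triangle inequality. The first, due to Ravi et al. (1994), follows by summing $w(y,y')\le w(y,x)+w(x,y')$ over $x\in X$ and distinct $y,y'\in Y$:

$$|X|\,w(Y,Y)\le2(|Y|-1)\,w(X,Y).\tag{7}$$

Second, if $\mathcal M$ consists of at most $k/2$ disjoint unordered pairs, then

$$k\sum_{\{u,v\}\in\mathcal M}w(u,v)\le F^*.\tag{8}$$

To see this, take a $k$-set $Z$ containing all the pairs and sum $k\,w(u,v)\le w(u,Z)+w(v,Z)$ over $\mathcal M$. In particular, $k\omega\le F^*$ in every call of LS.

### B.1 Proof of Lemma 1

(a) Fix $y\in S$. Since swapping $y$ for $o$ was rejected,

$$(k-1)\bigl(\hat q(o)-\hat q(y)\bigr)+\sum_{v\in S\setminus\{y\}}\bigl(\hat d(o,v)-\hat d(y,v)\bigr)\le\eta\omega.$$

Therefore

$$(k-1)\bigl(\hat q(o)-\hat q(y)+\hat d(o,y)\bigr)\le\eta\omega+\sum_{v\in S\setminus\{y\}}\bigl(\hat d(o,y)+\hat d(y,v)-\hat d(o,v)\bigr).$$

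The right side is nonnegative, so it also bounds $(k-1)\Delta(o,y)$. Now sum over $y$. The terms involving $o$ cancel, which leaves $\eta k\omega+(1-\lambda)D(S)$.

(b) Let $I=A\cap A^*$, $X=A\setminus I$, $Y=A^*\setminus I$ and $t=|X|=|Y|$. The case $t=0$ is trivial. Otherwise, sum the stopping condition over the $t^2$ swaps in $X\times Y$ and divide by $t$:

$$w(Y,A)-\tfrac1t w(X,Y)+2w(Y,B)\le w(X,A)+2w(X,B)+t\eta\omega.$$

By (7),

$$w(Y,A)-\tfrac1tw(X,Y)=w(Y,I)+\tfrac{t-1}t w(X,Y)\ge w(Y,I)+\tfrac12w(Y,Y).$$

Substitute this bound and add the inequality $\frac12w(I,I)+2w(I,B)\le w(I,A)+2w(I,B)$. The claim follows because $t\omega\le F^*$. ∎

### B.2 Proof of Theorem 2

Let $M$ be the best value of a $k$-set in $\bigcup_iS_i$. If $|U_i|>k$, then $(1-\lambda)D(S_i)\le\min\{M,2R\}$, because $S_i$ is feasible and has diameter at most $2r$. Put $E=\min\{M,2R\}+\eta F^*$.

Define an injection $\varphi:O\to\bigcup_iS_i$ as follows. It fixes $O\cap S_i$, and it maps $(O\cap U_i)\setminus S_i$ into $S_i\setminus O$ by a uniformly random injection. This is possible because the sizes $n_1=|O\cap S_i|$ and $n_2=|(O\cap U_i)\setminus S_i|$ satisfy $n_2\le k-n_1$.

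If $n_2>0$, then Lemma 1(a) and $\Delta\ge0$ give

$$\mathbb E\sum_{o\in O\cap U_i}\Delta(o,\varphi(o))\le\frac{n_2}{k-n_1}\cdot\frac E{k-1}\le\frac{n_1+n_2}k\cdot\frac E{k-1}.$$

The total over all clusters is at most $E/(k-1)$. Summing (6) over the pairs of $O$ yields

$$F^*\le\mathbb E\,F(\varphi(O))+2E\le M+2E.$$

Hence $(1-2\eta)F^*\le\min\{3M,\ M+4R\}$. This means $M\ge\Psi_0((1-2\eta)F^*)\ge\Psi_0(F^*)-2\eta F^*$. ∎

### B.3 Proof of Theorem 3

The algorithm examines $O(\nu k^3l^\nu)$ candidates, which gives the running time. Let $M$ be the value returned. Put $M'=M+\eta F^*$ and $E=\min\{M,2R\}+\eta F^*$.

Every layer is a candidate, obtained with $h=k$ and a constant list. So by Lemma 1(a), if $o\in U_i\setminus P$ and $y$ is uniform on any layer of $U_i$, then

$$\mathbb E\,\Delta(o,y)\le\kappa:=\frac E{k(k-1)}.\tag{9}$$

*Choosing the layer.* The $\nu$ sets $\bigcup_iS_i^j$ are disjoint. Hence some $j$ has $w(O\cap\bigcup_iS_i^j,\,O)\le\eta F^*$. For this $j$, the set $O'=O\setminus\bigcup_iS_i^j$ satisfies

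$$w(O',O')\ge(1-2\eta)F^*>0.$$

Split $O'$ into $A^*=O'\cap P$ and $H=O'\setminus P$, of sizes $a$ and $h$. Every set $B$ formed with this $j$ and $h$ is disjoint from $A^*$. By Lemma 1(b), and since adding items cannot decrease $w(\cdot,\cdot)$,

$$M'\ge w(B,B)+2w(A^*,B)+\tfrac12w(A^*,A^*).\tag{10}$$

If $a\ge1$, then (7) gives $2w(A^*,B)\ge\frac ha w(A^*,A^*)$. Together with (10), this implies

$$\tfrac12w(A^*,A^*)\le\frac a{a+h}M'.\tag{11}$$

This also holds for $a=0$.

*Choosing the clusters.* Draw $o_0,\dots,o_{\mu-1}$ from $H$ uniformly without replacement, and take their clusters as the list. These clusters are large. Draw $\tau$ uniformly and independently. Regard the item in slot $p$ as replacing $o_{p\bmod\mu}$. Given the sample, this item is uniform on its layer, so (9) applies to it.

Each slot shares its residue modulo $\mu$ with at most $\lceil h/\mu\rceil-1\le\eta(h-1)$ other slots. Two slots with different residues replace a uniformly random pair of distinct items of $H$. Apply (6) to these pairs of slots, and bound the other pairs below by zero. This gives

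$$\mathbb E\,w(B,B)\ge(1-\eta)\,w(H,H)-2h(h-1)\kappa.$$

Each single slot replaces a uniform item of $H$, so (6) also gives

$$\mathbb E\,w(A^*,B)\ge w(A^*,H)-ah\kappa.$$

Both bounds are trivial for $h=0$.

*Combining the bounds.* Since $a+h\le k$, we have $2h(h-1+a)\kappa\le2hE/k\le\frac h{a+h}\cdot2E$. Take expectations in (10) and add (11):

$$(1-\eta)\,w(O',O')\le M'+\frac a{a+h}M'+\frac h{a+h}\,2E\le M'+\max\{M',2E\}.$$

The left side is at least $(1-3\eta)F^*$, so

$$(1-6\eta)F^*\le\max\bigl\{2M,\ \min\{3M,\ M+4R\}\bigr\}.$$

Thus $M\ge\Psi((1-6\eta)F^*)$. The function $\Psi$ is 1-Lipschitz and $\Psi(F^*)\ge F^*/3$. Hence $M\ge(1-18\eta)\Psi(F^*)$. ∎

### B.4 Proof of Lemma 4

If $s=0$, take $G=P$ and $b=0$. Otherwise we maintain a nonempty set $P'$ inside a ball with center $c$ and radius $b\le s$. We start with $P$ and the given ball. At each step put

$$G=\{u\in P':\|u-c\|^2\ge b^2-\eta^2s^2\}.$$

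There are three cases.

1. If $|G|<|P'|/2$, replace $P'$ by $P'\setminus G$ and $b^2$ by $b^2-\eta^2s^2$.
2. Otherwise, if $G$ satisfies (4), return it. It satisfies (3) by definition.
3. Otherwise, a top unit eigenvector $e$ of $\sum_{u\in G}(u-c)(u-c)^\top$ violates (4). Since $|\langle u-c,e\rangle|\le s$, more than a $3\eta^2$ fraction of $G$ has $|\langle u-c,e\rangle|\ge\eta s$. After possibly negating $e$, at least an $\eta^2$ fraction has $\langle u-c,e\rangle\ge\eta s$. These items satisfy
$$\|u-c-\eta se\|^2\le b^2-2\eta^2s^2+\eta^2s^2.$$
Replace $P'$ by these items, $c$ by $c+\eta se$, and $b^2$ by $b^2-\eta^2s^2$.

Each replacement keeps at least an $\eta^2/2$ fraction of $P'$. So $P'$ stays nonempty, which forces $b^2\ge0$. There are therefore at most $1/\eta^2$ replacements. The returned set contains at least half of the last $P'$. ∎

### B.5 Proof of Lemma 5

For $u\in U_i$ write $\rho(u)=\|u-z_i\|$. List the items of $U_i$ in reverse order of removal, breaking ties arbitrarily. When the $t$-th item $u$ was removed, the current set $P\subseteq U_i$ had at least $t$ items. Hence $s_{G(u)}$ is at most the $\lceil t/3\rceil$-th largest value of $\rho$ on $U_i$.

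Charge $u$ to the item of that rank. No item is charged more than three times, so

$$\sum_{u\in X}s_{G(u)}\le3\max_{|Y|=k}\sum_{u\in Y}\rho(u).$$

The same argument applied to $q$ gives $\lambda\sum_{u\in X}\bar q_{G(u)}\le3\lambda\max_{|Y|=k}Q(Y)\le3F^*$.

It remains to bound $\sum_{u\in Y}\rho(u)$ for a $k$-set $Y$. Let $\pi$ permute each cluster uniformly at random. Since $z_i$ is the centroid, convexity gives

$$(1-\lambda)\rho(u)\le\mathbb E\,\hat d(u,\pi(u))\le\mathbb E\,w(u,\pi(u)).$$

For fixed $\pi$, the edges $\{u,\pi(u)\}$ with $u\in Y$ and $\pi(u)\ne u$ form a multigraph with at most $k$ edges and maximum degree at most 2. It splits into three matchings. Each of these splits into three matchings with at most $\lfloor k/2\rfloor$ edges, because $3\lfloor k/2\rfloor\ge k$. By (8), $k\sum_{u\in Y}w(u,\pi(u))\le9F^*$. Taking expectations completes the proof. ∎

### B.6 Proof of Lemma 6

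We first show that vectors $v_1,\dots,v_k$ with $\|v_i\|\le b_i$ satisfy

$$\sum_{i\ne j}\|v_i-v_j\|\le\theta\Lambda,\qquad\text{where }\ \Lambda=\sum_{i\ne j}\ell_{ij},\quad \ell_{ij}=\sqrt{b_i^2+b_j^2}.\tag{12}$$

By continuity, assume that all $b_i>0$. The Gaussian integral gives

$$\sum_{i,j}\frac{\langle v_i,v_j\rangle}{\ell_{ij}}=\frac2{\sqrt\pi}\int_0^\infty\Bigl\|\sum_ie^{-t^2b_i^2}v_i\Bigr\|^2dt\ge0.$$

Separate the diagonal terms, and use $\ell_{ij}\ge(b_i+b_j)/\sqrt2$:

$$-\sum_{i\ne j}\frac{\langle v_i,v_j\rangle}{\ell_{ij}}\le\sum_i\frac{b_i}{\sqrt2}\le\frac\Lambda{2(k-1)}.$$

Therefore

$$\sum_{i\ne j}\frac{\|v_i-v_j\|^2}{\ell_{ij}}\le\Lambda+\frac\Lambda{k-1}=\theta^2\Lambda.$$

The Cauchy–Schwarz inequality now gives (12).

Let $O=\{o_1,\dots,o_k\}$. Let $c_i,b_i,q_i$ be the center, spread and mean quality of $G(o_i)$. Put $v_i=o_i-c_i$, so that $\|v_i\|\le b_i\le r$. Define

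$$C=\lambda\sum_iq_i+(1-\lambda)\sum_{i\ne j}\|c_i-c_j\|,\qquad V=(1-\lambda)\Lambda\le\sqrt2R.$$

Qualities within a group $G$ differ by at most $\eta\bar q_G$. So the triangle inequality, (12) and Lemma 5 give

$$F^*\le C+\theta V+3\eta F^*.$$

On the other hand, $\tilde F(O)$ is the sum of the lengths of the planar vectors $(\lambda\sum_iq_i,\,0)$ and $(1-\lambda)(\|c_i-c_j\|,\,\ell_{ij})$ for $i\ne j$. These vectors add up to $(C,V)$. Hence

$$\tilde F(O)\ge\sqrt{C^2+V^2}\ge\sqrt{\max\{0,F^*-\theta V\}^2+V^2}-3\eta F^*.$$

The last square root is at least $\Phi(F^*)$, as is seen by taking $v=\min\{V,F^*/\theta\}$ in the definition of $\Phi$. ∎

### B.7 Proof of Lemma 7

Consider two groups, possibly equal, with centers $c,c'$, spreads $b,b'$ and scales $s,s'$. Let $y=c+v$ and $y'=c'+v'$ be independent uniform items from them. Put $g=c-c'$ and $\ell=\sqrt{\|g\|^2+b^2+b'^2}$. We claim that

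$$\mathbb E\|y-y'\|\ge\ell-7\eta(s+s').\tag{13}$$

This is clear if $\ell=0$. Otherwise, expand

$$\|y-y'\|^2-\ell^2=(\|v\|^2-b^2)+(\|v'\|^2-b'^2)+2\langle g,v\rangle-2\langle g,v'\rangle-2\langle v,v'\rangle.$$

We bound the terms as follows.

- By (3), $0\le b^2-\|v\|^2\le\min\{b^2,\eta^2s^2\}\le\eta s\ell$, and likewise for $v'$.
- By (4) and Cauchy–Schwarz, $\mathbb E|\langle g,v\rangle|\le2\eta s\ell$, and likewise for $v'$.
- Conditioning on either vector and using (4) gives $\mathbb E|\langle v,v'\rangle|\le2\eta\min\{s,s'\}\ell\le\eta(s+s')\ell$.

Thus $\mathbb E\bigl|\|y-y'\|^2-\ell^2\bigr|\le7\eta(s+s')\ell$. Since $|t-\ell|\le|t^2-\ell^2|/\ell$ for $t\ge0$, this proves (13).

In Step 3, two draws from the same group are conditioned to be distinct items. This removes only outcomes at distance zero, so (13) still holds. The expected quality of $S$ equals the surrogate quality of $X$. Summing (13) over pairs gives

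$$\mathbb E\,F(S)\ge\tilde F(X)-14\eta(1-\lambda)(k-1)\sum_{u\in X}s_{G(u)}.$$

By Lemma 5, the subtracted term is at most $378\eta F^*$. ∎

### B.8 Proof of Lemma 8

In this proof $F$, $F^*$, $O$ and $w$ refer to the instance being solved. Let $\xi\in\mathbb R^U$ have zero sum. Euclidean distances are of negative type (Schoenberg, 1938), meaning that $\sum_{u,v}\xi_u\xi_v\,d(u,v)\le0$ for every such $\xi$. Also,

$$\sum_{u\ne v}\xi_u\xi_v\bigl(\hat q(u)+\hat q(v)\bigr)=-2\sum_u\hat q(u)\xi_u^2\le0.$$

Taking $\xi=\mathbf 1_O-\mathbf 1_X$ gives $2w(O,X)\ge F^*+F(X)$.

Put $F^\circ=\frac{k-1}{k+3}F^*$ and $f(u)=w(u,X)$. Suppose that $F(X)<F^\circ$, and let $x,y$ be the items chosen by the procedure. Then

$$0<\frac{F^*-F(X)}2\le\sum_{u\in O\setminus X}f(u)-\sum_{u\in X\setminus O}f(u)\le|O\setminus X|\,\bigl(f(y)-f(x)\bigr).$$

So $f(y)-f(x)\ge(F^*-F(X))/(2k)$. Moreover, $f(x)\le F(X)/k$ by the choice of $x$, and $k\,w(x,y)\le f(x)+f(y)$ by the triangle inequality. The gain from the exchange is therefore

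$$2\bigl(f(y)-f(x)-w(x,y)\bigr)\ge\frac{2(k-1)}k\bigl(f(y)-f(x)\bigr)-\frac4kf(x)\ge\frac{k+3}{k^2}\bigl(F^\circ-F(X)\bigr).$$

The objective never decreases, and a positive gap $F^\circ-F(X)$ is multiplied by at most $1-1/k$ in each iteration. The final gap is at most $\eta F^\circ$. ∎

### B.9 Proof of Theorem 9

In each iteration of Step 1, more than $|P|/3$ items pass both thresholds. At least $\eta|P|/6$ of them lie in the most populated quality interval. By Lemma 4, the iteration removes at least a fraction

$$\gamma=\frac\eta{12}\Bigl(\frac{\eta^2}2\Bigr)^{1/\eta^2}$$

of $P$. So each cluster yields at most $1+\gamma^{-1}\ln n$ groups.

Let $X$ be the result of Step 2. If $k\ge8/\varepsilon$, then $\frac{k-1}{k+3}\ge1-\varepsilon/2$, and Lemma 8 applies to the surrogate. Otherwise $X$ maximizes $\tilde F$. In both cases Lemma 6 gives

$$\tilde F(X)\ge(1-\eta)(1-\varepsilon/2)\,\tilde F(O)\ge(1-\varepsilon/2)\,\Phi(F^*)-4\eta F^*.$$

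By Lemma 7 and (2),

$$\mathbb E\,F(S)\ge(1-\varepsilon/2)\,\Phi(F^*)-382\eta F^*\ge\bigl(1-\varepsilon/2-382\sqrt3\,\eta\bigr)\Phi(F^*).$$

With $\eta=\varepsilon/1400$, this is at least $(1-\varepsilon)\Phi(F^*)$. The second inequality of the theorem is (2). ∎

### B.10 Proof of Theorem 10

Put $\Gamma=(1-\lambda)k(k-1)$. Both constructions have $q\equiv0$ and $k$ clusters of $N\ge2$ items. In cluster $i$, the item with an independent uniform index $J_i$ is *special*, and the others are *ordinary*.

(a) Let $v=\min\{\sqrt2R,\ \theta x/(1+\theta^2)\}$, and set

$$a=\frac{x-\theta v}{\sqrt2\,\theta\,\Gamma}>0,\qquad b=\frac v{\sqrt2\,\Gamma}\in(0,r].$$

Let $h_1,\dots,h_k$ be unit vectors with pairwise inner products $-1/(k-1)$. Their pairwise distances are $\sqrt2\theta$. Put $e_{iJ_i}=h_i$, and take all remaining $e_{ij}$ orthonormal and orthogonal to $h_1,\dots,h_k$. Item $j$ of cluster $i$ is

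$$u_{ij}=ah_i+be_{ij}.$$

*Clustering.* Each item is at distance $b\sqrt{1-1/N}<r$ from its own centroid. For $i'\ne i$ we have $\langle u_{ij},e_{ij}\rangle\ge b$ and $\langle z_{i'},e_{ij}\rangle\le0$. So every other centroid is at distance at least $b$, and the clustering is a K-means fixed point.

*Values.* Special items are at pairwise distance $\sqrt2\theta(a+b)$. By the triangle inequality, no pair is farther apart. Hence $F^*=\Gamma\sqrt2\theta(a+b)=x$. Ordinary items are at pairwise distance at most $\sqrt{2\theta^2a^2+2b^2}$. So every $k$-set of ordinary items has value at most $\sqrt{(x-\theta v)^2+v^2}=\Phi(x)$.

*Hiding the special items.* Apply to the whole instance a uniformly random orthogonal map $W$, followed by an independent translation $t\sim\mathcal N(0,\sigma^2I)$. Cluster $i$ sees the list $(t+aWh_i+bWe_{ij})_{j\le N}$.

Given $W$ and the indices, the laws of $t+aWh_i$ and $t$ are within total variation distance $a/\sigma$. If we substitute the second for the first, the list becomes $(t+bWe_{ij})_{j\le N}$. This list is independent of $J_i$, because $(We_{ij})_{j\le N}$ is a uniformly random orthonormal frame for every value of the indices.

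Cluster $i$ therefore nominates its special item with probability at most $K(N)/N+a/\sigma$. Consequently

$$\mathbb E\,F(S)\le\Phi(x)+xk\Bigl(\frac{K(N)}N+\frac a\sigma\Bigr).$$

For large $N$ and $\sigma$, this is at most $\Phi(x)+\delta$. Some fixed choice of $W$, $t$ and the indices satisfies the same bound.

(b) Let $b=\min\{r,\ x/(6\Gamma)\}$ and $g=x/\Gamma-4b$. Then $g\ge2b$ and $\Gamma g=\Psi_0(x)$. Join each center to the items of its cluster by edges of length $b$. Join every two ordinary items of different clusters by an edge of length $g$. Let $d$ be the shortest-path metric.

Within a cluster, items are at distance $b$ from the center and $2b$ from one another. The view of cluster $i$ is thus independent of $J_i$, and it nominates its special item with probability at most $K(N)/N$.

Special items are at pairwise distance $g+4b$, which is the diameter, so $F^*=x$. Ordinary items are at pairwise distance at most $g$. Hence

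$$\mathbb E\,F(S)\le\Psi_0(x)+xk\,K(N)/N.$$

Take $N$ large and fix the indices as in (a). ∎
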